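# Minimax Rates for Soft Clustering Ensemble via Semidefinite Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering ensemble is useful only if its consensus is closer to the ground truth than its members are. If the members shared their cluster labels, averaging $m$ of them would divide the variance by $m$. But the labels are unknown, and matching them is NP-hard and can fit the noise. We determine the resulting cost for i.i.d. soft clusterings of $n$ items into $k\ge2$ clusters. Let $\sigma^2$ be the trace, and $\Lambda$ the sum of the $k$ largest eigenvalues, of the $n\times n$ second-moment matrix of the errors. We prove that the Wasserstein barycenter has expected squared distance at most $(\sigma/\sqrt m+3\sqrt\Lambda)^2$ to the ground truth, with no separation, balance or stability assumption. A semidefinite program attains the same bound in polynomial time, up to solver accuracy. For every prescribed spectrum and all large $n$, no estimator has a worst-case error of smaller order, and the coefficient of $\sigma^2/m$ cannot be reduced. The rate remains attainable in polynomial time when an adversary replaces a known, fixed fraction $\eta<1/2$ of the clusterings.

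## 1 Introduction

Two runs of a clustering method on the same data seldom agree. *Clustering ensemble* [22] combines many runs in the hope that their errors cancel. A basic method is to match the clusters of the different runs and then average the membership vectors [7]. Qin, Li and Ding [20] studied this *soft clustering ensemble* problem as a Wasserstein barycenter problem. They asked why the consensus should be close to the ground truth, and how to compute it efficiently.

Their answers leave two gaps. The first is statistical. Their consensus theorem assumes that every near-minimizer of the expected objective is close to the ground truth, which is much of what one would like to prove. It also asks for a number of clusterings of order at least $kn$, far more than is used in practice.

The second gap is computational. The theorem concerns the exact minimizer of an NP-hard objective, and their approximation scheme takes time exponential in $k\log k$. They also left open what happens when some clusterings are poisoned.

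### 1.1 Our Contributions

We observe $m$ i.i.d. soft clusterings, each with its labels permuted arbitrarily. Let $\Sigma_{ab}$ be the expected inner product of the errors that one clustering makes on items $a$ and $b$, before its labels are permuted. Let $\sigma^2=\operatorname{tr}\Sigma$, and let $\Lambda$ be the sum of the $k$ largest eigenvalues of $\Sigma$. Error is measured by the squared matching distance $\Delta$ of [20].

**(i) Consensus.** For every ground truth $G$, every optimal ensemble solution $\tilde C$ satisfies
$$\mathbb E\,\Delta(\tilde C,G)\le\big(\sigma/\sqrt m+3\sqrt\Lambda\big)^2\tag{1}$$
(Theorem 3). There is no further dependence on $n$ or $k$, not even a logarithm. While $m\ll\sigma^2/\Lambda$, the bound is $(1+o(1))\sigma^2/m$, as for an oracle that averages with the true labels. If errors on different items are unbiased and independent, it is $O(n/m+k)$ for arbitrary cluster sizes.

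**(ii) Computation.** One semidefinite program of order $mk$ achieves (1), up to solver accuracy (Theorem 1). The algorithm never rounds to permutations.

**(iii) Optimality.** Fix any upper bounds on the eigenvalues of $\Sigma$. For $k\ge 2$ and large $n$, every estimator has worst-case error at least $\max\{(1-\epsilon)\sigma^2/m,\ \Lambda/8\}$ (Theorem 4). So the minimax price of unknown labels is the error carried by the top $k$ principal directions.

**(iv) Poisoning.** Suppose an adversary sees all the clusterings and replaces at most $\eta m$ of them, where $\eta<1/2$ is known. A polynomial-time algorithm still has error $O_\eta(\sigma^2/m+\Lambda)$, up to solver accuracy, with probability $1-e^{-\Omega_\eta(m)}$ (Theorem 2). It needs no knowledge of $\Sigma$.

The main difficulty is that the matchings are chosen after seeing the errors. Controlling them by the operator norm of the empirical error matrix can give $k\sigma^2/m$ in place of $\sigma^2/m$. Lemma 2 avoids this loss by building, one clustering at a time, a dual certificate that covers all matchings and all rotations.

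The bound (1) does not tend to zero as $m\to\infty$. When $\Lambda$ is comparable to $\sigma^2$, it promises no gain over one clustering. Theorem 4 shows that this is unavoidable for a guarantee based on the spectrum. Stronger assumptions, including those of [20], can give a smaller error.

### 1.2 Related Works

**Clustering ensemble.** Topchy *et al.* [23] and Jain [12] proved consistency when the ground truth minimizes the expected objective. Jain [11] proved a jury theorem for partitions drawn from a small ball. Zhang *et al.* [26] gave generalization bounds for a co-association method.

**Barycenters and templates.** Convergence rates to the population barycenter are known under curvature or regularity conditions [14, 3]. That barycenter need not be the ground truth. Devilliers *et al.* [5] showed that, for large noise, its bias is governed by how well the noise can be aligned with a fixed direction; see also [25]. Lemma 2 bounds a finite-sample version of this quantity. Recovery of the permutations from Gaussian copies is studied in [8, 24].

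**Procrustes alignment.** We use the standard semidefinite relaxation of the generalized Procrustes problem [18, 1]. Ling [16] proved that it is tight when the noise is small relative to the singular values of the template. Pumir *et al.* [19] studied estimation under large Gaussian noise. We need neither tightness nor a condition on the template.

**Techniques.** The potential in Lemma 2 follows the barrier method of [2] and its randomized versions [21, 4]. Error terms of the form "$k$ times a spectral norm" are familiar from spectral clustering [13]. Our robust algorithm adapts the filter for Euclidean means [6], whose breakdown point can reach $1/2$ [27], and selects its output by Lepski's method [15].

## 2 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_*$ for the nuclear norm.

**Definition 1 (Soft Clustering).** *A soft clustering is a nonnegative $n\times k$ matrix whose rows sum to one. Rows are items and columns are clusters. The set of soft clusterings is $\Omega$, and*
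$$\Delta(C,C')=\min_P\|C-C'P\|^2,$$
*where $P$ ranges over the $k\times k$ permutation matrices.*

The set $\Omega$ is convex, and $\sqrt\Delta$ satisfies the triangle inequality. The quantity $\Delta/k$ is the squared Wasserstein distance $\mathcal W_2^2$ between the uniform measures on the columns.

**Definition 2 (Soft Clustering Ensemble (SCE) [20]).** *Given $C_1,\dots,C_m\in\Omega$, minimize $\frac1m\sum_i\Delta(Y,C_i)$ over $Y\in\Omega$. We call a minimizer a barycenter.*

**Definition 3 (Ensemble Model).** *Fix a ground truth $G\in\Omega$, and let $X_1,\dots,X_m$ be independent copies of a random $X\in\Omega$. We observe $C_i=X_iP_i$, where the permutation matrices $P_i$ may depend on all of $X_1,\dots,X_m$. Put $E_i=X_i-G$ and $\Sigma=\mathbb E[E_1E_1^\top]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros, and define*
$$\sigma^2=\operatorname{tr}\Sigma,\qquad \Lambda=\lambda_1+\dots+\lambda_k,\qquad s=\sigma/\sqrt m,\qquad r=s+\sqrt\Lambda .$$

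We exclude the trivial case $\sigma=0$. We do not assume that the model is *unbiased*, meaning $\mathbb EX=G$. Every distribution on unlabeled clusterings fits the definition for every $G$. For example, one can label each draw by its optimal matching to $G$, which gives $\sigma^2=\mathbb E\Delta(X,G)$. Our upper bounds hold for every such labeling rule.

Let $\Pi$ be the orthogonal projector onto the column space of $G$. Its rank is at most $k$, so Ky Fan's maximum principle gives
$$\mathbb E\|\Pi E_i\|^2=\operatorname{tr}(\Pi\Sigma)\le\Lambda.\tag{2}$$
For a probability vector $w$ and matrices $A_i$ with mean $\bar A=\sum_iw_iA_i$, we also use
$$\textstyle\sum_iw_i\|A_i-Y\|^2=\sum_iw_i\|A_i-\bar A\|^2+\|\bar A-Y\|^2.\tag{3}$$

We treat standard matrix factorizations as exact. Convex programs are solved to an additive accuracy $\zeta>0$, in time polynomial in their size and $\log(1/\zeta)$ [9].

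Section 3 introduces the relaxation. Section 4 proves the key inequality and gives the algorithms. Section 5 treats the barycenter and the lower bound.

## 3 Relation With Procrustes Alignment

**Definition 4 (Alignment).** *An alignment of width $d$ is a tuple $O=(O_1,\dots,O_m)$ of $k\times d$ matrices with $O_iO_i^\top=I_k$. For a probability vector $w$, its mean and cost are*
$$M=\textstyle\sum_iw_iC_iO_i,\qquad \operatorname{cost}(O)=\sum_iw_i\|C_iO_i-M\|^2 .$$
*The weights are uniform unless stated otherwise.*

Right multiplication by $O_i$ preserves the norm, and right multiplication by $O_i^\top$ does not increase it. By (3), SCE minimizes the cost over alignments made of permutation matrices. One of these is the *oracle alignment* $O^*=(P_1^\top,\dots,P_m^\top)$.

The mean of a general alignment is not a soft clustering. We obtain one by returning to the coordinates of a single input:
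$$Y_i=\operatorname{proj}_\Omega(MO_i^\top).\tag{4}$$
Here $\operatorname{proj}_\Omega$ projects each row onto the probability simplex.

**Lemma 1.** *(i) Minimizing the cost over all alignments is equivalent, through $Z_{ij}=O_iO_j^\top$, to the semidefinite program*
$$\max\ \textstyle\sum_{i,j}w_iw_j\operatorname{tr}(C_iZ_{ij}C_j^\top)\quad\text{subject to}\quad Z=(Z_{ij})\succeq0,\ \ Z_{ii}=I_k .\tag{5}$$
*(ii) Every alignment satisfies $\Delta(Y_i,G)\le\|M-GP_iO_i\|^2$ for all $i$.*

*Proof.* We have $\operatorname{cost}(O)=\sum_iw_i\|C_i\|^2-\|M\|^2$, and $\|M\|^2$ is the objective of (5). Factoring a feasible $Z$ gives an alignment of width $mk$. This proves (i). Since $GP_i\in\Omega$ and $\Omega$ is convex,
$$\|Y_i-GP_i\|\le\|MO_i^\top-GP_i\|=\|(M-GP_iO_i)O_i^\top\|\le\|M-GP_iO_i\|.\qquad\square$$

The map $(O_i)\mapsto(P_iO_i)$ is a bijection on alignments, and $C_iO_i=X_i(P_iO_i)$. **In the proofs below we absorb $P_i$ into $O_i$.** Thus $C_iO_i$ is written $(G+E_i)O_i$, the oracle alignment is $(I,\dots,I)$, and $\Delta(Y_i,G)\le\|M-GO_i\|^2$.

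## 4 Polynomial-Time Algorithms

All our upper bounds on estimation error rest on the following limit to how well the errors can be aligned with one another.

**Lemma 2 (Aligned errors).** *There are random numbers $a_1,\dots,a_m>0$, determined by $X_1,\dots,X_m$, with $\mathbb Ea_i\le r^2$ and the following property. For every outcome, every alignment $O$ of any width $d$, and every $U\in\mathbb R^{n\times d}$,*
$$\frac1m\sum_{i=1}^m\frac{\langle U,E_iO_i\rangle^2}{a_i}\le\|U\|^2.\tag{6}$$
*In particular, $\|\frac1m\sum_iE_iO_i\|^2\le\frac1m\sum_ia_i$.*

*Proof.* The last claim follows from (6) and Cauchy–Schwarz with $U=\frac1m\sum_iE_iO_i$. If $\lambda_k=0$, then $\Lambda=\sigma^2$ and $a_i=\|E_i\|^2+s^2$ works. So assume $\lambda_k>0$, and put $\ell=\sqrt{k\lambda_k}\le\sqrt\Lambda$.

*Step 1: separating the large eigenvalues.* Let $\Theta$ have the eigenvectors of $\Sigma$ and the eigenvalues $\min\{1,\lambda_k/\lambda_j\}$, read as $1$ when $\lambda_j=0$. Put $E_i'=\Theta^{1/2}E_i$ and $E_i''=(I-\Theta)^{1/2}E_i$. Then $\Sigma'=\mathbb E[E_i'E_i'^\top]$ satisfies $\Sigma'\preceq\lambda_kI$ and $\operatorname{tr}\Sigma'\le\sigma^2$. Also
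$$\mathbb E\|E_i''\|^2=\textstyle\sum_j(\lambda_j-\lambda_k)_+=\Lambda-\ell^2 .$$

*Step 2: building the certificate.* Let $b=s/(s+\ell)$ and $\tau=m\lambda_k(s+\ell)/\ell$, so that $b+m\lambda_k/\tau=1$. Starting from $B_0=bI_n$, define
$$A_i=B_{i-1}+\Sigma'/\tau,\qquad D_i=\tau I_k+E_i'^\top A_i^{-1}E_i',\qquad B_i=A_i-E_i'D_i^{-1}E_i'^\top .$$
If $B_{i-1}\succ0$, the Woodbury identity gives
$$B_i=\big(A_i^{-1}+\tau^{-1}A_i^{-1}E_i'E_i'^\top A_i^{-1}\big)^{-1}\succ0.\tag{7}$$
So the recursion is well defined, and $B_m\succ0$ implies
$$\textstyle\sum_iE_i'D_i^{-1}E_i'^\top\preceq bI+m\Sigma'/\tau\preceq I.\tag{8}$$

*Step 3: bounding its expected size.* The matrix $A_i$ depends only on $X_1,\dots,X_{i-1}$. The matrix $K=A_i^{-1/2}(\Sigma'/\tau)A_i^{-1/2}$ satisfies $0\preceq K\prec I$, so $I+K\preceq(I-K)^{-1}$. By (7),
$$\mathbb E[B_i^{-1}\mid X_1,\dots,X_{i-1}]=A_i^{-1/2}(I+K)A_i^{-1/2}\preceq(A_i-\Sigma'/\tau)^{-1}=B_{i-1}^{-1}.$$
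Hence $\mathbb EA_i^{-1}\preceq\mathbb EB_{i-1}^{-1}\preceq I/b$. Using independence again,
$$\mathbb E\operatorname{tr}D_i=k\tau+\operatorname{tr}\big(\mathbb E[A_i^{-1}]\Sigma'\big)\le k\tau+\sigma^2/b=m(s+\ell)^2 .$$
Set $a_i=\frac1m\operatorname{tr}D_i+\|E_i''\|^2$. Then $\mathbb Ea_i\le s^2+2s\ell+\Lambda\le r^2$.

*Step 4: verifying (6).* Put $U'=\Theta^{1/2}U$ and $U''=(I-\Theta)^{1/2}U$. We have
$$\langle U,E_iO_i\rangle=\langle D_i^{-1/2}E_i'^\top U',\,D_i^{1/2}O_i\rangle+\langle U'',E_i''O_i\rangle .$$
Since $\|D_i^{1/2}O_i\|^2=\operatorname{tr}D_i$, Cauchy–Schwarz gives
$$\langle U,E_iO_i\rangle^2\le a_i\big(m\|D_i^{-1/2}E_i'^\top U'\|^2+\|U''\|^2\big).$$
Divide by $a_i$ and average over $i$. By (8), the result is at most $\|U'\|^2+\|U''\|^2=\|U\|^2$. □

Next we show that any alignment that fits the data as well as the oracle is accurate.

**Lemma 3.** *Let $\zeta\ge0$, and let $O$ be a data-dependent alignment with $\operatorname{cost}(O)\le\operatorname{cost}(O^*)+\zeta$. Then*
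$$\mathbb E\,\frac1m\sum_i\|M-GO_i\|^2\le(s+3\sqrt\Lambda)^2+2\zeta .$$

*Proof.* Bars denote averages over $i$. Put
$$N=\tfrac1m\textstyle\sum_iE_iO_i,\quad V_i=G(O_i-\bar O),\quad v^2=\tfrac1m\sum_i\|V_i\|^2,\quad \alpha^2=\tfrac1m\sum_i\|\Pi E_i\|^2 .$$
We have $M-GO_i=N-V_i$ and $\bar V=0$. So the quantity to be bounded is $\mathbb E(\|N\|^2+v^2)$.

Since $X_iO_i-M=V_i+E_iO_i-N$ and $V_i=\Pi V_i$,
$$\operatorname{cost}(O)\ge v^2-2v\alpha+\tfrac1m\textstyle\sum_i\|E_i\|^2-\|N\|^2 .$$
On the other hand, $\operatorname{cost}(O^*)=\frac1m\sum_i\|E_i\|^2-\|\bar E\|^2$. Comparing the two and using $2v\alpha\le v^2/2+2\alpha^2$, we get
$$\|N\|^2+v^2\le3\|N\|^2-2\|\bar E\|^2+4\alpha^2+2\zeta .$$
Lemma 2 gives $\mathbb E\|N\|^2\le r^2$, and (2) gives $\mathbb E\alpha^2\le\Lambda$. Moreover $\mathbb E\|\bar E\|^2=s^2+(1-\frac1m)\|\mathbb EE_1\|^2\ge s^2$. The expectation is therefore at most $s^2+6s\sqrt\Lambda+7\Lambda+2\zeta$. □

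### 4.1 A Semidefinite Algorithm

> **Algorithm 1** Semidefinite Consensus
>
> **Input:** $C_1,\dots,C_m\in\Omega$ and an accuracy $\zeta>0$.
> 1. Find a feasible solution $Z$ of (5), with uniform weights, whose value is within $\zeta$ of the optimum.
> 2. Choose $i\in\{1,\dots,m\}$ uniformly at random.
>
> **Output:** $Y=\operatorname{proj}_\Omega\big(\frac1m\sum_jC_jZ_{ji}\big)$.

**Theorem 1.** *In the model of Definition 3, Algorithm 1 satisfies*
$$\mathbb E\Delta(Y,G)\le(\sigma/\sqrt m+3\sqrt\Lambda)^2+2\zeta .$$
*Its runtime is $O(m^2k^2n)+\operatorname{poly}(m,k,\log(n/\zeta))$.*

*Proof.* The alignment that factors $Z$ has cost at most $\operatorname{cost}(O^*)+\zeta$, and the output is its $Y_i$ from (4). Apply Lemmas 1 and 3. The program is specified by the $k\times k$ products $C_j^\top C_i$. Forming them and forming the output take $O(m^2k^2n)$ time. □

This also gives a guarantee for the SCE objective on arbitrary inputs. It replaces the enumeration of permutations in [20] by one semidefinite program, with a loss that is small when the residuals are spread over many more than $k$ directions.

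**Corollary 1.** *Take any SCE instance with objective $f$, barycenter $\tilde C$ and optimum $\mathtt{Opt}>0$. Let $X$ be a uniformly random input, optimally matched to $G=\tilde C$, and let $\theta=\Lambda/\sigma^2$. Run on $\lceil1/\epsilon\rceil$ inputs sampled with replacement, Algorithm 1 gives*
$$\mathbb Ef(Y)\le\big(1+(\sqrt\epsilon+3\sqrt\theta)^2\big)\mathtt{Opt}+2\zeta .$$

*Proof.* Here $\sigma^2=\mathtt{Opt}$. By (3), $\mathbb EX=\tilde C$ and $f(Y)\le\mathtt{Opt}+\Delta(Y,\tilde C)$. Apply Theorem 1. □

### 4.2 When Some Clusterings Are Poisoned

Now an adversary inspects $G$ and the whole sample, and replaces at most $\eta m$ of the $C_i$ by arbitrary soft clusterings. We repeatedly reduce the weight of clusterings whose residuals can be rotated toward a common direction.

> **Algorithm 2** Robust Semidefinite Consensus
>
> **Input:** $C_1,\dots,C_m\in\Omega$, a bound $\eta\in[0,1/2)$, and $\zeta>0$.
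> 1. Set $\gamma=1/2-\eta$, $d=\max\{n,mk\}$ and $c_1=\dots=c_m=1$.
> 2. For rounds $h=1,2,\dots$, while some $c_i>0$:
>
>    (a) Put $w_i=c_i/\sum_jc_j$. Solve (5) within $\zeta$ to get an alignment $O$ of width $d$, its mean $M$, and the residuals $F_i=C_iO_i-M$.
>
>    (b) Among the clusterings $Y_l$ of (4), let $Y^h$ minimize $\sum_iw_i\sqrt{\Delta(Y_l,Y_i)}$.
>
>    (c) Find $U\in\mathbb R^{n\times d}$ with $\|U\|\le1$ that maximizes $\sum_iw_i\|U^\top F_i\|_*^2$ within $\zeta$. Put $\varphi_i=\|U^\top F_i\|_*^2$ and $\nu_h=(\sum_iw_i\varphi_i)^{1/2}$.
>
>    (d) If $\nu_h=0$, leave the loop. Otherwise multiply each $c_i$ by $1-\varphi_i/\max_{j:c_j>0}\varphi_j$.
>
> **Output:** $Y^h$ for the largest $h$ such that $\sqrt{\Delta(Y^h,Y^g)}\le8\nu_g/\gamma$ for all $g<h$.

**Theorem 2 (Poisoning).** *Algorithm 2 runs in time $\operatorname{poly}(n,m,k,\log(1/\zeta))$. In the model of Definition 3, with probability at least $1-e^{-\gamma^2m/8}$, its output satisfies*
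$$\Delta(Y,G)=O\big(\gamma^{-8}(\sigma^2/m+\Lambda+\zeta)\big)$$
*for every replacement of at most $\eta m$ clusterings. The hidden constant is absolute.*

We need two lemmas. Put $\rho^2=8r^2/\gamma$. Call a set $S$ of indices *regular* if $\|\Pi E_i\|\le\rho$ for all $i\in S$, and
$$\tfrac1m\textstyle\sum_{i\in S}\langle U,E_iO_i\rangle^2\le\rho^2\|U\|^2\quad\text{for all }U\text{ and all alignments }O .$$

**Lemma 4.** *With probability at least $1-e^{-\gamma^2m/8}$, some regular set has size at least $(1-\gamma/2)m$.*

*Proof.* By (6), the set $\{i:a_i+\|\Pi E_i\|^2\le\rho^2\}$ is regular. By Markov's inequality, its expected size is at least $(1-2r^2/\rho^2)m=(1-\gamma/4)m$.

Regularity of $S$ depends only on $(X_i)_{i\in S}$ and passes to subsets. So changing one $X_i$ changes the largest size of a regular set by at most one. By McDiarmid's inequality [17], this size falls $\gamma m/4$ below its mean with probability at most $\exp(-2(\gamma m/4)^2/m)$. □

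Assume this event. Let $H$ be the set of unreplaced indices in such a regular set, and let $J$ be its complement. Then $|J|\le(1-\gamma)m/2$, so the initial weights satisfy
$$\textstyle\sum_{i\in H}c_i-\sum_{i\in J}c_i\ge\gamma m.\tag{9}$$
Put $R^2=2\rho^2/\gamma+\zeta$ and $\nu_*=85R/\gamma^2$.

**Lemma 5.** *Suppose (9) holds at the start of round $h$. Then $\sqrt{\Delta(Y^h,G)}\le\frac4\gamma\max\{\nu_h,\nu_*\}$. If also $\nu_h>\nu_*$, then (9) holds after the round.*

*Proof.* Write $\nu=\nu_h$ and $p=\sum_Jw_i$. By (9), $w_i\le1/(\gamma m)$ and $p\le(1-\gamma)/2$. Regularity gives, for all $U$ and all alignments $Q$,
$$\textstyle\sum_Hw_i\langle U,E_iQ_i\rangle^2\le(\rho^2/\gamma)\|U\|^2.\tag{10}$$
Split $M-GQ_i$ into the orthogonal parts $\Pi(M-GQ_i)$ and $(I-\Pi)M$. Use $\|\Pi E_i\|\le\rho$ on the first and (10) on the second. Since $\rho^2+\rho^2/\gamma\le R^2$, Cauchy–Schwarz yields
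$$\Big|\sum_Hw_i\langle M-GQ_i,E_iQ_i\rangle\Big|\le R\Big(\sum_Hw_i\|M-GQ_i\|^2\Big)^{1/2}.\tag{11}$$

*The pull of the indices in $J$.* Let $e^2=\sum_Hw_i\|M-GO_i\|^2$. Choose $j\in H$ minimizing $\|M-GO_j\|$, and put $W=M-GO_j$. Then $p\|W\|^2\le(1-p)\|W\|^2\le e^2$.

Let $q=\sum_Jw_i\langle W,F_i\rangle$. Because $\sum_iw_iF_i=0$, the same sum over $H$ equals $-q$. Apply Cauchy–Schwarz on $H$ and on $J$, and use $|\langle W,F_i\rangle|\le\|W^\top F_i\|_*$. This gives
$$q^2\le p(1-p)\textstyle\sum_iw_i\langle W,F_i\rangle^2\le p(1-p)\|W\|^2(\nu^2+\zeta).$$
Hence $|q|\le\sqrt p\,e(\nu+R)$.

*A competing alignment.* Let $t=\gamma/4\le1/8$. Define $O'_i=O_j$ for $i\in H$ and $O'_i=O_i$ for $i\in J$. By (3), its cost is at most the weighted squared distance to $M-tW$. The residuals from this point are $E_iO_j-(1-t)W$ on $H$ and $F_i+tW$ on $J$.

Write $\Gamma=\sum_Hw_i\|E_i\|^2+\sum_Jw_i\|F_i\|^2$. Applying (11) to $O'$ and to $O$ gives
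$$\operatorname{cost}(O')\le\Gamma+2Re+\big((1-t)^2+t^2\big)e^2+2t|q|,\qquad \operatorname{cost}(O)\ge\Gamma-2Re+e^2 .$$
Since $\operatorname{cost}(O)\le\operatorname{cost}(O')+R^2$, we obtain
$$2t(1-t)e^2\le5Re+R^2+2t\sqrt p\,e\nu .$$
Thus $e\le(\sqrt p\,\nu+3R/t)/(1-t)$. Indeed, this follows from the display if $e\ge R$, and is immediate otherwise. Now $\sqrt p\le(1-t)^2/\sqrt2$, so
$$R+e\le(1-\gamma/4)\,\nu/\sqrt2+15R/\gamma\le\max\{\nu,\nu_*\}/\sqrt2.\tag{12}$$

*The weight update.* Let $U$ be the matrix from Step 2(c). For $i\in H$ we have $F_i=E_iO_i-(M-GO_i)$, and so
$$\sqrt{\varphi_i}\le\|U^\top E_iO_i\|_*+\|M-GO_i\| .$$
The first term equals $\langle U,E_iO_iT_i\rangle$ for some orthogonal $T_i$, and $(O_iT_i)$ is an alignment. By (10) and Minkowski's inequality, $\sum_Hw_i\varphi_i\le(R+e)^2$. If $\nu>\nu_*$, this is at most $\nu^2/2$ by (12). Step 2(d) then removes no more weight from $H$ than from $J$, which preserves (9).

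*The candidate.* Write $\delta=\sqrt\Delta$. Lemma 1 gives $\delta(Y_j,G)\le\|W\|\le\sqrt2e$ and $\sum_Hw_i\delta(Y_j,Y_i)\le2e$. By Step 2(b) and the triangle inequality,
$$0\ge\textstyle\sum_iw_i\big(\delta(Y^h,Y_i)-\delta(Y_j,Y_i)\big)\ge(1-2p)\,\delta(Y^h,Y_j)-4e .$$
So $\delta(Y^h,G)\le4e/\gamma+\sqrt2e\le5e/\gamma$, and (12) finishes the proof. □

*Proof of Theorem 2.* Every update sets a positive weight to zero, so there are at most $m$ rounds. Step 2(c) is a convex program in $A=UU^\top$, with $A\succeq0$ and $\operatorname{tr}A\le1$. Indeed,
$$\|U^\top F_i\|_*^2=\inf\{\operatorname{tr}(F_i^\top AF_iD^{-1}):D\succ0,\ \operatorname{tr}D=1\}$$
is concave in $A$ and can be evaluated by an eigendecomposition. Since $d\ge n$, every such $A$ factors as $UU^\top$. Each value of $\Delta$ is a bipartite matching. This proves the runtime bound.

While (9) holds, the weights do not all vanish. By Lemma 5, there is therefore a first round $h_0$ with $\nu_{h_0}\le\nu_*$, and (9) holds at the start of every round up to $h_0$. For $g<h_0$,
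$$\delta(Y^{h_0},Y^g)\le\tfrac4\gamma(\nu_*+\nu_g)\le8\nu_g/\gamma .$$
So the selected round is at least $h_0$. The selection rule then gives $\delta(Y,Y^{h_0})\le8\nu_*/\gamma$. Hence $\delta(Y,G)\le12\nu_*/\gamma=O(R/\gamma^3)$, where $R^2=16r^2/\gamma^2+\zeta$. □

## 5 Analysis on the Consensus

We return to uncorrupted data and to the estimator of [20].

**Theorem 3 (Consensus).** *In the model of Definition 3, every barycenter $\tilde C$ of $C_1,\dots,C_m$ satisfies $\mathbb E\Delta(\tilde C,G)\le(\sigma/\sqrt m+3\sqrt\Lambda)^2$.*

*Proof.* By (3), $\tilde C$ is the mean of a permutation alignment $O$ of minimum cost. In particular $\operatorname{cost}(O)\le\operatorname{cost}(O^*)$. Also $\Delta(\tilde C,G)\le\|\tilde C-GO_i\|^2$ for every $i$. Apply Lemma 3 with $\zeta=0$. □

**Remark 1.** The proofs remain valid with $\Omega=\mathbb R^{n\times k}$, that is, for arbitrary $k$-point clouds with finite second moments. They also cover the Wasserstein barycenter $\mu$ with unrestricted support. An optimal multimarginal coupling $y$ on $\{1,\dots,k\}^m$ defines the alignment $O_i(j,c)=\sqrt{ky_c}\,\mathbf 1[c_i=j]$. Its cost is at most that of the oracle, and $k\,\mathcal W_2^2(\mu,G)\le\|M-GO_i\|^2$.

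**Remark 2.** The stability assumption of [20] always holds with an explicit radius. Suppose $Y\in\Omega$ minimizes $\mathbb E\Delta(\cdot,X)$ within a factor $1+c$, so that $\mathbb E\Delta(Y,X)\le(1+c)\sigma^2$. Let $W=YP-G$, where $P$ matches $Y$ optimally to $X$, and let $u^2=\mathbb E\|W\|^2$. The columns of $W$ lie in a fixed space of dimension at most $2k$. As in (2), this gives $\mathbb E\Delta(Y,X)\ge\sigma^2-2u\sqrt{2\Lambda}+u^2$. Hence $\Delta(Y,G)\le u^2\le(\sqrt c\,\sigma+\sqrt{8\Lambda})^2$.

We now show that both terms of Theorem 3 are necessary.

**Theorem 4 (Lower bound).** *Fix $k\ge2$, $m\ge1$, $\epsilon\in(0,1)$ and numbers $\lambda_1\ge\dots\ge\lambda_p>0$, with $\lambda_j=0$ for $j>p$. Put $\sigma^2=\sum_j\lambda_j$ and $\Lambda=\sum_{j\le k}\lambda_j$. For all sufficiently large $n$ and every estimator $Y$, there is an unbiased model whose $j$-th eigenvalue is at most $\lambda_j$ for all $j$, and in which*
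$$\mathbb E\Delta(Y,G)\ge\max\{(1-\epsilon)\sigma^2/m,\ \Lambda/8\}.$$

*Proof.* It suffices to prove the two bounds separately. Let $G_0$ have all entries $1/k$. Let $v_1,\dots,v_{k-1}\in\mathbb R^k$ be orthonormal and orthogonal to the all-ones vector. Let $u_1,u_2,\ldots\in\mathbb R^n$ be the unit-norm indicators of $\max\{p,k\}$ disjoint blocks of items. We take the blocks large enough that all perturbations of $G_0$ below have nonnegative entries.

*The term $\Lambda$.* Put $W=\sum_{j<k}\sqrt{\lambda_j}\,u_jv_j^\top$ and $G_1=G_0+W$. Consider two models.

- The truth is $G_1$, every $X_i$ equals $G_1$, and the $P_i$ are independent and uniform. Here $\Sigma=0$.
- The truth is $G_0$, each $X_i$ is $G_1$ with uniformly permuted columns, and $P_i=I$. Here $\mathbb EX=G_0$ and $\Sigma=WW^\top$.

Both models are admissible, and their observations have the same law. Every $Y$ satisfies
$$\Delta(Y,G_0)+\Delta(Y,G_1)\ge\Delta(G_0,G_1)/2=\|W\|^2/2 .$$
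So in one of them the expected error is at least $\|W\|^2/4\ge\Lambda/8$.

*The term $\sigma^2/m$.* Choose an integer $T$ with $T/(1+\sqrt{mT})^2\ge(1-\epsilon)/m$, and an integer $h\ge4T\sigma^2$. For $q\in[0,1]^p$, let
$$G(q)=G_0+\textstyle\sum_{j\le p}2\sqrt{T\lambda_j}\,q_j\,u_jv_1^\top ,$$
except on $kh$ *anchor* items outside the blocks. For each label, $h$ anchors belong entirely to that label. The family $\{G(q)\}$ is convex, with squared diameter $4T\sigma^2\le h$.

For the truth $G(q)$, take $P_i=I$ and $X=G(z)$, where the $Tz_j$ are independent $\mathrm{Binomial}(T,q_j)$ variables. This model is unbiased, with eigenvalues $4q_j(1-q_j)\lambda_j\le\lambda_j$.

Given $Y$, let $(\hat q,\hat P)$ minimize $\|Y-G(\hat q)\hat P\|$. We claim that for every $q$,
$$\|G(\hat q)-G(q)\|^2\le\Delta(Y,G(q)).\tag{13}$$
Let $P$ attain $\Delta(Y,G(q))$. If $P=\hat P$, then (13) holds because projection onto a convex set is a contraction. Otherwise the anchor rows give $2\sqrt h\le\|G(q)P-G(\hat q)\hat P\|\le2\sqrt{\Delta(Y,G(q))}$. Then the right side of (13) is at least $h$, which proves the claim.

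Draw the $q_j$ independently from $\mathrm{Beta}(\sqrt{mT}/2,\sqrt{mT}/2)$. Under this prior, the Bayes squared error for a probability observed in $mT$ trials is $1/(4(1+\sqrt{mT})^2)$ [10]. By (13),
$$\mathbb E\Delta(Y,G(q))\ge\sum_j4T\lambda_j\,\mathbb E(\hat q_j-q_j)^2\ge\frac{T\sigma^2}{(1+\sqrt{mT})^2}\ge\frac{(1-\epsilon)\sigma^2}m .$$
Some fixed $q$ has at least this expected error. □

Finally, we specialize to locally dependent errors. This gives a jury theorem in which the clusterings may be only slightly better than chance.

**Corollary 2.** *Suppose $\mathbb EX=G$, and each row of $X$ is pairwise independent of all but at most $D-1$ other rows. Then every barycenter satisfies*
$$\mathbb E\Delta(\tilde C,G)\le\beta:=\big(\sqrt{n/m}+3\sqrt{kD}\big)^2 .$$
*Suppose also that in each row of $G$ the entry of the correct label exceeds all others by $\kappa>0$. Then assigning each item to its largest membership in $\tilde C$ misclassifies at most $2\beta/\kappa^2$ items in expectation, up to relabeling. Both claims hold for Algorithm 1 with $\beta+2\zeta$ in place of $\beta$.*

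*Proof.* Each row of $X$ has variance at most one. So $|\Sigma_{ab}|\le1$, and each row of $\Sigma$ has at most $D$ nonzero entries. Thus $\sigma^2\le n$ and $\Lambda\le kD$. A misclassified item contributes at least $\kappa^2/2$ to $\Delta$. Apply Theorems 3 and 1. □

The term of order $k$ in the bound on $\Delta$ remains necessary for hard inputs with independent items, when $n\ge k$. For $j\le\lfloor k/2\rfloor$, give item $j$ the label $2j$ in one model, and a fair choice between $2j-1$ and $2j$ in another. Give all other items uniform labels. After uniform relabeling the two laws coincide, while their ground truths are at $\Delta$-distance $\lfloor k/2\rfloor/2$.

## 6 Conclusion and Future Work

For i.i.d. soft clusterings of sufficiently many items with a prescribed error spectrum, the minimax error of an ensemble has order $\sigma^2/m+\Lambda$. The barycenter attains this rate, and so do polynomial-time algorithms, including one that tolerates a fixed minority of poisoned inputs.

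The best constant in front of $\Lambda$ is open. It would also be useful to avoid semidefinite programming, and to bound $\Lambda/\sigma^2$ for concrete generators such as $k$-means on random projections. We have not evaluated the algorithms experimentally.
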